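\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[letterpaper,margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\Add}{\mathrm{Add}}

\title{Short proofs for the model polytope and Markov basis of the additive stochastic blockmodel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the theorems of Karwa et al.\ on the model polytopes and Markov bases of the additive and Erd\H{o}s--R\'enyi stochastic blockmodels. The inequality description of the additive polytope follows from one least-squares fit: for a point outside the polytope, the blocks with the largest absolute residual specify a violated inequality. The additive Markov basis follows from one comparison of degrees, used twice, which applies to simple graphs and multigraphs alike.

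Neither argument uses linear programming duality, threshold graphs, toric ideals, or any earlier theorem on degree sequences.
\end{abstract}

{\small\noindent\underline{Keywords:} algebraic statistics; degree sequences; least squares; Markov basis; model polytope; stochastic blockmodels.}

\section{Introduction}
\label{sec:intro}

Stochastic blockmodels (SBMs) describe networks whose nodes fall into groups with different tendencies to form edges. They go back to \citet{FW81} and \citet{HLL83}. Once the groups are fixed, an SBM is a discrete exponential family, and inference for it raises two combinatorial questions. One asks for linear inequalities that describe the convex hull of the sufficient statistics, since this polytope governs the existence of the maximum likelihood estimate. The other, following \citet{DS98}, asks for local moves that connect all networks with the same sufficient statistic, so that a Markov chain can carry out a conditional test.

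\citet{K24} answer both questions as part of their construction of finite-sample goodness-of-fit tests. Their main text states four theorems. Two concern the Erd\H{o}s--R\'enyi SBM, where distinct coordinates of the statistic depend on disjoint sets of node pairs and the answers are immediate. The substance lies in the two on the additive SBM: the description of its polytope (their Theorem~5.5) and its Markov basis (their Theorem~5.6). When all blocks are singletons, the first is the theorem of \citet{Koren73} on the polytope of degree sequences. The second is then the classical theorem that switches connect the realizations of a degree sequence \citep{Havel55,Hakimi62,FHM65}.

In this paper, we prove all four theorems from the definitions, for any number of blocks of any sizes. We regard the description of the additive polytope as the main theorem. Its proof fits edge probabilities to a given point by least squares and reads off a violated inequality from the residual.

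The closest earlier proof is the one that \citet{PS89} gave for Koren's theorem, which expresses an arbitrary linear objective as a nonnegative combination of the proposed inequalities. We avoid that decomposition. The idea of examining level sets at a nearest point is borrowed from submodular optimization \citep{Fuj80}, and our connectivity proof adapts the exchange argument of Havel and Hakimi.

\paragraph{Outline of the paper.} Notation is set up in \S~\ref{sec:models}. The theorems and their complete proofs are in \S~\ref{sec:main}. In \S~\ref{sec:comparison} we compare the proofs with the existing ones, and \S~\ref{sec:discussion} comments on their scope.

\section{Two variants of the stochastic blockmodel}
\label{sec:models}

Fix a partition of $[n]=\{1,\dots,n\}$ into nonempty blocks $B_1,\dots,B_k$, and let $z(u)$ be the label of the block containing $u$. Put $n_i=|B_i|$, and $n_I=\sum_{i\in I}n_i$ for $I\subseteq[k]$. A \emph{dyad} $uv$ is an unordered pair of distinct nodes, and $D$ is the set of dyads. A simple graph is an element of $\{0,1\}^D$ and a (loopless) multigraph is an element of $\mathbb Z_{\ge0}^D$. For any $p\in\R^D$, write $\deg_p(u)=\sum_{v\ne u}p_{uv}$. Both models below generate simple graphs with independent edges.

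\begin{defn}[ER-SBM]
In the Erd\H{o}s--R\'enyi SBM, the edge $uv$ has log-odds $\alpha_{z(u)z(v)}$, for a symmetric matrix $\alpha$. For $i\le j$, let $D_{ij}$ be the set of dyads that join $B_i$ to $B_j$. The sufficient statistic is given by the linear map
\[
T_{\ER}(p)_{ij}=\sum_{uv\in D_{ij}}p_{uv},\qquad 1\le i\le j\le k.
\]
\end{defn}

\begin{defn}[Additive SBM]
In the additive SBM, the edge $uv$ has log-odds $\alpha_{z(u)}+\alpha_{z(v)}$, for a vector $\alpha\in\R^k$. The sufficient statistic is given by the linear map
\[
T_{\Add}(p)_i=\sum_{u\in B_i}\deg_p(u),\qquad 1\le i\le k.
\]
\end{defn}

\section{Model polytopes and Markov bases}
\label{sec:main}

Let $\M$ be either model. The word \emph{graph} may be read throughout as ``simple graph'' or throughout as ``multigraph''. The first reading is the one needed for sampling networks, and the second is the one that corresponds to the toric ideal of the model. Our connectivity arguments hold under both.

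\begin{defn}
The \emph{model polytope} $P_\M$ is the convex hull of $T_\M(\{0,1\}^D)$. A \emph{fiber} is the set of all graphs with a given value of $T_\M$. A set of moves is a \emph{Markov basis} if any two graphs in a common fiber are joined by a sequence of these moves that stays in the fiber.
\end{defn}

Linear maps commute with taking convex hulls, so
\begin{equation}\label{eq:cube}
P_\M=T_\M\bigl([0,1]^D\bigr).
\end{equation}

\subsection{The ER-SBM}

\begin{theorem}[{\citealp[Theorems 5.2 and 5.4]{K24}}]
The model polytope of the ER-SBM is
\[
P_{\ER}=\prod_{i<j}\,[0,n_in_j]\times\prod_i\Bigl[0,\tbinom{n_i}{2}\Bigr].
\]
The moves that replace one edge by another in the same class $D_{ij}$ form a Markov basis.
\end{theorem}

\begin{proof}
The classes $D_{ij}$ partition $D$, so \eqref{eq:cube} gives $P_{\ER}=\prod_{i\le j}[0,|D_{ij}|]$. If $g\ne h$ lie in one fiber, some class contains dyads $e,f$ with $g_e>h_e$ and $g_f<h_f$. Replacing $e$ by $f$ in $g$ gives a graph in the fiber and lowers $\|g-h\|_1$ by $2$. Repeat until $g=h$.
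\end{proof}

\subsection{The additive SBM}

We begin with the polytope.

\begin{theorem}[{\citealp[Theorem 5.5]{K24}}]\label{thm:polytope}
A point $x\in\R^k$ lies in $P_{\Add}$ if and only if
\begin{equation}\label{eq:ineq}
\sum_{i\in T}x_i-\sum_{i\in S}x_i\;\le\;2\binom{n_T}{2}+n_Tn_R
\end{equation}
for all disjoint $T,S\subseteq[k]$, not both empty, where $R=[k]\setminus(T\cup S)$.
\end{theorem}

\begin{proof}
For $c\in\R^k$ put $c(uv)=c_{z(u)}+c_{z(v)}$, so that
\begin{equation}\label{eq:adjoint}
\langle c,T_{\Add}(p)\rangle=\sum_{uv\in D}c(uv)\,p_{uv}.
\end{equation}
Given $T$ and $S$, let $s\in\R^k$ be $1$ on $T$, $-1$ on $S$ and $0$ on $R$. The left side of \eqref{eq:ineq} is $\langle s,x\rangle$. The right side is the sum of the positive numbers among the $s(uv)$, since $\binom{n_T}{2}$ of them equal $2$ and $n_Tn_R$ equal $1$. Hence, for every $p\in[0,1]^D$, the point $T_{\Add}(p)$ satisfies \eqref{eq:ineq}, and it does so with equality if
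\begin{equation}\label{eq:tight}
p_{uv}=1\ \text{ whenever } s(uv)>0,\qquad p_{uv}=0\ \text{ whenever } s(uv)<0.
\end{equation}

Now let $x\notin P_{\Add}$. Choose $p$ in the compact set $[0,1]^D$ to minimize $\|r\|_2^2$, where $r=x-T_{\Add}(p)$. By \eqref{eq:cube}, $M=\max_i|r_i|$ is positive. Take
\[
T=\{i:r_i=M\},\qquad S=\{i:r_i=-M\}.
\]
If $s(uv)>0$, then one of $r_{z(u)},r_{z(v)}$ equals $M$ and the other exceeds $-M$, so $r(uv)>0$. By \eqref{eq:adjoint}, $\partial\|r\|_2^2/\partial p_{uv}=-2r(uv)<0$, and minimality forces $p_{uv}=1$. Symmetrically, $s(uv)<0$ forces $p_{uv}=0$. So \eqref{eq:tight} holds, and $T_{\Add}(p)$ attains equality in \eqref{eq:ineq}. Since $\langle s,r\rangle=M\,|T\cup S|>0$, the point $x=T_{\Add}(p)+r$ violates \eqref{eq:ineq}.
\end{proof}

\begin{example}\label{ex:residual}
Take $B_1=\{1,2\}$, $B_2=\{3,4,5\}$, $B_3=\{6\}$ and $x=(10,2,3)$. One minimizer is the simple graph with edges $12$, $16$, $26$ and any four edges between $B_1$ and $B_2$. Its statistic is $(8,4,2)$, so $r=(2,-2,1)$, $T=\{1\}$ and $S=\{2\}$. The resulting inequality is $x_1-x_2\le4$, which $x$ violates by $M\,|T\cup S|=4$.
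\end{example}

\begin{remark}
There are $3^k-1$ inequalities in \eqref{eq:ineq}, so the list is not of polynomial size in $k$, contrary to a comment that follows the theorem in \citet{K24}. Membership can still be tested by a small linear program, because $P_{\Add}$ is the image of the box $P_{\ER}$ under the map $x_i=2y_{ii}+\sum_{j\ne i}y_{ij}$, where $y_{ji}=y_{ij}$.
\end{remark}

We turn to the Markov basis, which has two kinds of moves. In each, distinct letters denote distinct nodes.
\begin{itemize}
\item A \emph{linear move} replaces an edge $aw$ by $bw$, where $z(a)=z(b)$.
\item A \emph{quadratic move} replaces edges $aw,bv$ by $bw,av$. This is an exchange along a $4$-cycle.
\end{itemize}
Both kinds are reversible and preserve $T_{\Add}$. Our linear moves are among those of \citet{K24}, who allow any replacement within a class $D_{ij}$, so their larger set is a Markov basis whenever ours is. A quadratic move exchanges two of the three perfect matchings on four nodes $u_1<u_2<u_3<u_4$. As in \citet{DST95}, we single out the matching $\{u_1u_3,u_2u_4\}$, and we call a quadratic move \emph{sorted} if it inserts or removes this matching.

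\begin{theorem}[{cf.\ \citealp[Theorem 5.6]{K24}}]\label{thm:markov}
The linear and quadratic moves form a Markov basis for the additive SBM, both for simple graphs and for multigraphs. For multigraphs, the linear and sorted quadratic moves suffice.
\end{theorem}

The proof applies the following observation twice.

\begin{lemma}\label{lem:shift}
Let $g,h$ be graphs on the same nodes, let $\Delta=\deg_g-\deg_h$, and suppose that $\Delta(a)>0>\Delta(b)$. After interchanging $(g,a)$ with $(h,b)$ if necessary, there is a node $w\ne a,b$ such that replacing $aw$ by $bw$ in $g$ gives a graph. This replacement lowers $\|\Delta\|_1$ by $2$.
\end{lemma}

\begin{proof}
The numbers $\deg_g(a)-\deg_g(b)$ and $\deg_h(b)-\deg_h(a)$ have sum $\Delta(a)-\Delta(b)>0$, so we may assume that the first is positive. It equals $\sum_{w\ne a,b}(g_{aw}-g_{bw})$. Thus $g_{aw}>g_{bw}$ for some $w$, and the replacement is allowed. It moves $\Delta(a)$ and $\Delta(b)$ one step toward $0$ and changes no other degree.
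\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Let $g,h$ lie in one fiber. As moves are reversible, we may apply them to either graph. The vector $\Delta=\deg_g-\deg_h$ sums to zero on every block. While $\Delta\ne0$, some block therefore contains $a,b$ with $\Delta(a)>0>\Delta(b)$, and the lemma supplies a linear move that lowers $\|\Delta\|_1$. So we may assume that $\deg_g=\deg_h$.

We show by induction on the number of nodes that such graphs are joined by quadratic moves, the case of one node being trivial. Fix a node $v$. The graphs $g-v$ and $h-v$ have degree difference
\[
\Delta'(u)=h_{uv}-g_{uv},
\]
which sums to $\deg_h(v)-\deg_g(v)=0$. While $\Delta'\ne0$, pick $a,b$ with $\Delta'(a)>0>\Delta'(b)$ and apply the lemma to $g-v$ and $h-v$. By symmetry, say that it replaces $aw$ by $bw$ in $g-v$. Since $g_{av}<h_{av}$ and $g_{bv}>h_{bv}$, we can replace $bv$ by $av$ at the same time. Together these replacements are a quadratic move on $g$, which keeps $\deg_g=\deg_h$ and lowers $\|\Delta'\|_1$. Once $\Delta'=0$, the graphs agree on all dyads containing $v$, and the induction hypothesis applies to $g-v$ and $h-v$.

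Finally, in a multigraph, an exchange between the two unsorted matchings on four nodes can be made in two sorted moves, by passing through the third matching.
\end{proof}

\begin{remark}
The statement in \citet{K24} mentions sorted $4$-cycles, while the explanation after it puts no order condition on the exchanges. Theorem~\ref{thm:markov} covers both readings for multigraphs, and the unrestricted one for simple graphs. The remaining combination is false. With four singleton blocks, the simple graphs with statistic $(2,1,2,1)$ are $\{12,13,34\}$ and $\{13,14,23\}$, and the only move between them is not sorted.
\end{remark}

\section{Comparison with existing proofs}
\label{sec:comparison}

The proofs of \citet{K24} are in a supplement that we were unable to consult. What we say about them is based on the account in their main text.

\paragraph{The polytope.} Karwa et al.\ relate their theorem to the theory of threshold graphs and the polytope of degree sequences \citep{MP95}. Besides the original argument of \citet{Koren73}, we know three routes to descriptions of this type.
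\begin{enumerate}
\item \citet{PS89} maximize an arbitrary linear objective at a threshold graph, write the objective as a nonnegative combination of inequalities that are tight there, and conclude by duality. See \citet[\S4]{BSS06} for an account and an extension.
\item One can view the polytope as a zonotope \citep{Stanley91} and classify the hyperplanes spanned by its generators $e_i+e_j$, using the linear algebra of signed graphs. See \citet[\S2]{GS15}.
\item \citet{CG91} describe the more general degree-sequence polyhedra of capacitated $b$-matchings and connect them with submodular functions.
\end{enumerate}
Equation~\eqref{eq:cube} and the first paragraph of our proof are standard. The saving is in the converse, where one partial derivative replaces the decomposition, the classification, or the general theory. It is possible because the residual $r$ is both a normal vector to the polytope and the displacement from the polytope to $x$. The first property makes the chosen inequality tight at $T_{\Add}(p)$, and the second makes it fail at $x$. An arbitrary separating vector would not do. In Example~\ref{ex:residual}, the vector $(3,-2,0)$ separates $x$ from $P_{\Add}$, but its largest coordinate selects the inequality $x_1\le10$, which $x$ satisfies.

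That level sets at a nearest point give tight constraints is due, for polymatroids, to \citet{Fuj80}; see \citet{Fuj17} for related signed theory. A similar minimization appears in \citet[Theorem~3]{Behrend13}, who treats uncapacitated bipartite graphs by minimizing the $\ell_1$ error in the degrees and then searching along alternating paths. With the squared error, no path search and no reduction to bipartite graphs is needed. We have not seen this argument given for Theorem~\ref{thm:polytope} or for Koren's theorem.

\paragraph{The Markov basis.} Karwa et al.\ obtain generators of the toric ideal with the help of a known family of binomials, and pass to moves through \citet[Theorem~3.1]{DS98}. That theorem says that a set of moves connects all fibers of nonnegative integer tables exactly when the associated binomials generate the toric ideal. It does not by itself keep the intermediate graphs simple. Our proof needs neither ingredient and does keep them simple. Read in the other direction, the same correspondence turns Theorem~\ref{thm:markov} into a generating set for the ideal.

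Relative to the combinatorial literature, the gain here is more modest. The replacement in Lemma~\ref{lem:shift} is the familiar hinge flip, which is used together with switches to sample graphs with degrees in given intervals \citep{AK21}. The induction on nodes is a variant of the usual Havel--Hakimi argument. By comparing $g$ directly with $h$, we dispense with ordering the nodes by degree and with a canonical realization, and a single lemma proves both the reduction to equal degrees and the switch theorem itself.

\section{Discussion}
\label{sec:discussion}

The two additive arguments use different features of the model. The least-squares argument needs only that each dyad contributes to the statistic through its two endpoints. It therefore also applies when some dyads are forbidden, with the right side of \eqref{eq:ineq} replaced by the sum of $\max\{s(uv),0\}$ over the permitted dyads. Lemma~\ref{lem:shift}, in contrast, uses the fact that all dyads have the same range of values.

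We have not treated the degree-corrected $\beta$-SBM, for which \citet{K24} state a proposition and a conjecture. Our quadratic move can change the numbers of edges between blocks, which that model holds fixed. Its Markov bases are studied by \citet{ADP24}, who show that quadratic moves suffice for multigraphs, whereas for simple graphs the size of the moves must grow with the number of blocks.

\end{document}
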